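# Hedging over Discount Factors in Single-Trial General-Utility Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos, Sardinha and Melo showed how to compute near-optimal policies for general-utility Markov decision processes (GUMDPs) in the single-trial regime, for one given discount factor. We determine how far such a guarantee extends to several discount factors at once, in communicating GUMDPs that satisfy a curvature assumption. First, we show that near-optimal policies can be fragile. On a class of instances that we characterize, a policy with optimality gap $K/T$ at effective horizon $T$ has gap at least $e^{-O(K^2)}-2/T$ at some horizon within one percent of $T$, and the order $K^2$ is optimal. Second, for every compact set of discount factors, we determine the best simultaneous guarantee up to a factor that does not depend on the set. The lower bound holds for all history-dependent policies, and a Markovian policy attains it. Third, we evaluate the bound. If the horizon is known up to a fixed factor, the best gap is $\Theta(\sqrt{\log T}/T)$, and it is $O(1/T)$ only if the relative error is polynomially small in $T$.

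## 1 Introduction

The discount factor $\gamma$ of a Markov decision process (MDP) often models an uncertain lifetime, and it is seldom known precisely. For long lifetimes this does no harm, because one policy is optimal for all $\gamma$ close enough to one (Blackwell, 1962).

General-utility MDPs (GUMDPs) replace the cumulative cost by a function of the state-action occupancy. They cover exploration, imitation and adversarial objectives (Hazan et al., 2019; Zahavy et al., 2021). In the single-trial regime, this function is applied to the occupancy of one trajectory (Mutti et al., 2023; Santos et al., 2025). Santos et al. (2026) reduce the discounted single-trial problem to an MDP over running occupancies and solve it to any accuracy by online planning. Their running occupancy is computed from $\gamma$. It is natural to ask whether a better planner could serve a range of discount factors, as in a standard MDP.

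We know of no published answer. The closest work is that of Cheung (2019), on undiscounted averages. He observes that an agent may need to alternate between recurrent classes, and that alternating too often or too rarely causes polynomial anytime regret. We build on this trade-off. Güntürk (2005), motivated by a fair duel with an unknown hit probability, constructs $\pm1$ sequences whose discounted sums are exponentially small as $\gamma\to1$, with no charge for sign changes. Pitera and Stettner (2026) study Blackwell optimality for risk-sensitive criteria.

We make three contributions. First, we identify the instances on which the discount factor matters, and we find the trade-off between optimality at one discount factor and robustness to nearby ones. Second, in our main result, we prove matching upper and lower bounds for an arbitrary compact set of discount factors. Third, we evaluate these bounds for intervals of every width and for two kinds of finite sets.

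## 2 Background

### 2.1 Markov decision processes

We consider finite state and action spaces $\mathcal S$ and $\mathcal A$, transition matrices $P^a$, and a fixed initial distribution. Policies in $\Pi_{\rm NM}$ may randomize and use the whole history. Policies in $\Pi_{\rm M}$ may randomize but use only the current state and timestep. The set of stationary occupancies is

$$\mathcal D=\Big\{d\in\Delta(\mathcal S\times\mathcal A):\ \sum_a d(s',a)=\sum_{s,a}d(s,a)P^a(s,s')\ \text{ for all } s'\Big\}.$$

The states charged by $d\in\mathcal D$ form recurrent classes of the policy $\pi(a|s)\propto d(s,a)$. We call these the *classes of $d$*.

### 2.2 GUMDPs in the single-trial regime

We write $\gamma=e^{-\lambda}$ with *rate* $\lambda\in(0,1]$, so the effective horizon is $1/\lambda$. A GUMDP $\mathcal M_f$ has a continuous objective $f:\Delta(\mathcal S\times\mathcal A)\to\mathbb R$, which does not depend on $\lambda$. Let $\mathbf 1_{s,a}$ be the unit vector of the pair $(s,a)$. The empirical occupancy, the single-trial objective and the optimality gap are

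$$\mathbf d_\lambda=(1-\gamma)\sum_{t\ge0}\gamma^t\mathbf 1_{s_t,a_t},\qquad F_\lambda(\pi)=\mathbb E_\pi[f(\mathbf d_\lambda)],\qquad \mathrm{OptGap}_\lambda(\pi)=F_\lambda(\pi)-\inf_{\pi'\in\Pi_{\rm NM}}F_\lambda(\pi').$$

For $L$-Lipschitz $f$, any minimizer of the objective truncated at horizon $H$ has gap at most $8L\gamma^H$ (Santos et al., 2026, Prop. 1).

### 2.3 Sets of discount factors

Let $\Lambda\subset(0,1]$ be a nonempty compact set of candidate rates, and let $T=1/\min\Lambda$ be the longest candidate horizon. We define

$$\mathrm{Price}(\Lambda)=1+\inf_{\pi\in\Pi_{\rm NM}}\ \sup_{\lambda\in\Lambda}\ \frac{\mathrm{OptGap}_\lambda(\pi)}{\lambda}.$$

An early timestep has weight about $\lambda$, so the price measures the loss in timesteps.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\mathcal M_f$. The value of $C$ may change between occurrences.

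## 3 Policy Optimization for Several Discount Factors

In this section we study: (i) on which instances the discount factor matters; (ii) how fragile near-optimal policies are; and (iii) the price of an arbitrary set $\Lambda$. We make two assumptions throughout.

**Assumption 1.** The MDP is communicating: from any state, some policy reaches any other state with positive probability.

**Assumption 2.** There are $d^*\in\mathcal D$, a vector $c$ and $\alpha>0$ such that $d^*$ minimizes $c^\top d$ over $\mathcal D$, and

$$\rho(d):=f(d)-f(d^*)-c^\top(d-d^*)\ \ge\ \alpha\|d-d^*\|_1^2\qquad\text{for all } d\in\Delta(\mathcal S\times\mathcal A).$$

In addition, one of the following holds:

- (a) $\rho(d)\le\alpha^{-1}\|d-d^*\|_1^2$ for all $d$.
- (b) $\rho(d)\le\alpha^{-1}\|d-d^*\|_1$ for all $d$, the transitions are deterministic, and $d^*$ uses at most one action per state.

Every smooth, strongly convex $f$ satisfies case (a), with $d^*=\arg\min_{\mathcal D}f$ and $c=\nabla f(d^*)$. Case (b) allows non-smooth objectives.

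### 3.1 When the discount factor matters

We call the classes of $d^*$ the *modes*. Thus $d^*=\sum_{j=1}^m w_jd^j$, where $w_j>0$ and $d^j\in\mathcal D$ is supported on mode $j$. Among the minimizers of $c^\top d$ over $\mathcal D$, take one with the largest support $\mathcal E\subseteq\mathcal S\times\mathcal A$. We call its classes the *regions*. Each mode lies in a region, and pairs in $\mathcal E$ never lead out of their region.

We say that $\mathcal M_f$ is *split* if the modes do not all lie in one region. In a split GUMDP, the agent must divide its time between places, and travel between them is costly.

**Proposition 1** (proof in Appendices A and B.2).

1. *There are split GUMDPs with two actions for the imitation objective (four states) and for the adversarial objective (two states).*
2. *If Assumption 2(a) holds and $\mathcal M_f$ is not split, then $\mathrm{Price}(\Lambda)\le C$ for every $\Lambda$. This covers the entropy objective on every communicating MDP.*

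These are the three objectives of Santos et al. (2026). We now turn to split instances.

### 3.2 Near-optimal policies are fragile

**Theorem 1** (Optimality against robustness; proof in Appendix B.6). *Let $\mathcal M_f$ be split. Let $T\ge2$, $\varepsilon\in(0,1]$, $K\ge1$ and $\Lambda=[1/T,(1+\varepsilon)/T]$.*

1. *Every $\pi\in\Pi_{\rm NM}$ with $\mathrm{OptGap}_{1/T}(\pi)\le K/T$ satisfies*
$$\sup_{\lambda\in\Lambda}\mathrm{OptGap}_\lambda(\pi)\ \ge\ (\varepsilon/2)^{CK^2}-2/T.$$
2. *Some $\pi\in\Pi_{\rm M}$ with $\mathrm{OptGap}_{1/T}(\pi)\le CK/T$ satisfies*
$$\sup_{\lambda\in\Lambda}\mathrm{OptGap}_\lambda(\pi)\ \le\ C\big((\varepsilon/2)^{K^2}+K/T\big).$$

An exact solution of the occupancy MDP of Santos et al. (2026), with $H\ge T\log(8LT)$, falls under part 1 with $K=1$. A one percent error in the horizon can therefore cost it a constant, however large $T$ is. The same holds for any other planner of that accuracy.

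### 3.3 The price of an arbitrary set

Let $Z$ be a finite multiset in $[1/T,1]$. Sums and products over $Z$ count multiplicity. Define

$$b(\lambda,\mu)=\frac{|\lambda-\mu|}{\lambda+\mu},\qquad B_Z(\lambda)=\prod_{\mu\in Z}b(\lambda,\mu),\qquad \beta_Z(\mu)=B_{Z\setminus\{\mu\}}(\mu).$$

We say that $Z$ *covers* $\Lambda$ if $B_Z(\lambda)\le\lambda$ for all $\lambda\in\Lambda$. We say that a set $Z$ is *separated* if $\beta_Z(\mu)\ge\mu^{1/4}$ for all $\mu\in Z$. Finally, let

$$\mathrm{size}(Z)=\min\Big\{K\ge1:\ \sum_{\mu\in Z}\min\{1,\mu T/K\}\le K\Big\}.$$

The sum is non-increasing in $K$, and each term lies in $[1/K,1]$. Hence

$$\sqrt{|Z|}\le\mathrm{size}(Z)\le\max\{1,|Z|\},\qquad \mathrm{size}(Z\uplus Z')\le\mathrm{size}(Z)+\mathrm{size}(Z').\tag{1}$$

**Theorem 2** (Main result; proof in Appendix B.7). *Let $\mathcal M_f$ be split. For every nonempty compact $\Lambda\subset(0,1]$,*

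$$\mathrm{Price}(\Lambda)\ \asymp\ \inf_{Z\text{ covers }\Lambda}\mathrm{size}(Z)\ \asymp\ \sup_{Z\subseteq\Lambda\text{ separated}}\mathrm{size}(Z).$$

*The constants do not depend on $\Lambda$, and the upper bound is attained in $\Pi_{\rm M}$.*

Intuitively, an agent that balances the modes exactly at the rates of a cover balances them almost exactly on all of $\Lambda$. The size of the cover is the number of trips this requires before time $T$. Rates near $1/T$ are cheaper, because most of the trips they need can be postponed until they are heavily discounted.

Santos et al. (2026, Theo. 1) show that history-dependent policies can strictly outperform Markovian ones. Theorem 2 shows that history improves the price by at most a constant factor.

### 3.4 The lower bound

Both lower bounds come from the following result.

**Proposition 2.** *Let $\mathcal M_f$ be split. There are $c_0,C_0>0$ with the following property. Let $T,K\ge1$, let $Z\subset[1/T,1]$ be a finite set, and suppose that $\pi\in\Pi_{\rm NM}$ satisfies*

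$$\mathrm{OptGap}_{1/T}(\pi)\le\frac KT,\qquad \sum_{\mu\in Z}\frac{\sqrt{\mathrm{OptGap}_\mu(\pi)+\mu}}{\beta_Z(\mu)}\le c_0 .$$

*Then $\mathrm{size}(Z)\le C_0K$.*

*Proof sketch.* (Complete proof in Appendix B.4.) Consider the indicator of being in a given region, minus the target weight of that region. On some trajectory, this function changes sign $O(K)$ times before $T$, and its Laplace transform is small on $Z$. A small perturbation makes the transform vanish on $Z$ without changing any sign. We then bound the zeros by the sign changes. ∎

Laguerre's rule of signs bounds the real zeros of a Laplace transform by the total number of sign changes (Pólya and Szegő, 1976, Part V). That rule is not enough here, since late trips are nearly free. We prove a version that counts only the sign changes before $T$.

## 4 Planning for Several Discount Factors

For each mode $j$, fix a stationary policy $\pi^j$. On mode $j$, it plays $\pi^j(a|s)\propto d^*(s,a)$. Elsewhere it is deterministic and is chosen to reach mode $j$ almost surely, which Assumption 1 allows. A *schedule* is a right-continuous, piecewise constant map $\sigma:[0,\infty)\to\{1,\dots,m\}$. It defines a Markovian policy $\pi_\sigma$, which follows $\pi^{\sigma(t)}$ at timestep $t$.

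Given $Z$, let $W_Z$ be the real span of the functions $t^le^{-\mu t}$, where $\mu\in Z$ and $l\ge 0$ is an integer below the multiplicity of $\mu$. Put $K=\mathrm{size}(Z)$ and $\varphi(t)=e^{-Kt/T}\cos(MKt/T)$, where $M$ is a large constant. Minimize the convex function

$$\Psi(p_1,\dots,p_m)=\int_0^\infty\Big(\max_j q_j(t)-\sum_jw_jq_j(t)\Big)dt,\qquad q_j=p_j+j\varphi,\tag{2}$$

over $p_1,\dots,p_m\in W_Z$, and set $\sigma(t)=\arg\max_jq_j(t)$.

**Proposition 3** (proof in Appendix B.5). *For every finite multiset $Z$ in $[1/T,1]$, this schedule satisfies*

$$\mathrm{OptGap}_\lambda(\pi_\sigma)\le C\Big(\lambda\,\mathrm{size}(Z)+\min\{1,(|Z|+1)B_Z(\lambda)\}\Big)\qquad\text{for all }\lambda\in[1/T,1].$$

The link between $L^1$ approximation and sign patterns with vanishing moments is classical (see Hobby and Rice, 1965). The oscillating term $\varphi$ lets us also control when the switches occur.

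**Remark 1** (The price is specific to single trials). Under the infinite-trials objective $f(\mathbb E[\mathbf d_\lambda])$, the agent can draw $j$ with probability $w_j$ and follow $\pi^j$ forever. By Lemma 1 below, its expected occupancy is $d^*+O(\lambda)$. By (3), its gap is then $O(\lambda)$ at all rates simultaneously.

## 5 Examples

**Corollary 1** (proof in Appendix C). *For a split GUMDP and $T\ge8$, the price has the following orders.*

| Candidate rates $\Lambda$ | Range | $\mathrm{Price}(\Lambda)$ |
|---|---|---|
| $[1/T,(1+\varepsilon)/T]$ | $0<\varepsilon\le1$ | $\sqrt{1+\log T/\log(2/\varepsilon)}$ |
| $[1/T,R/T]$ | $2\le R\le\log T$ | $\sqrt{R\log T}$ |
| $[1/T,R/T]$ | $\log T\le R\le T$ | $\log T\cdot\log(2R/\log T)$ |
| $\{(1+l/k)/T:0\le l<k\}$ | $1\le k\le(\log T)/13$ | $\sqrt k$ |
| $\{4^l/T:0\le l<k\}$ | $4\le 4^k\le\sqrt T$ | $k$ |

By the first row, the price stays bounded exactly when $\varepsilon\le T^{-\Omega(1)}$. The next two rows show a change of regime at $R\approx\log T$, beyond which the price grows only logarithmically in $R$. The last two rows show that the positions of the candidates matter as well as their number.

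## 6 Conclusion & Limitations

We determined how far the guarantee of Santos et al. (2026) extends beyond one discount factor. On split instances, no planner retains a gap of $O(1/T)$ under a fixed relative error in the horizon. Theorem 2 gives the best possible guarantee for every compact set of candidates.

Our constants depend on the GUMDP and are not optimized. We do not cover non-smooth objectives with stochastic transitions, or objectives without quadratic growth.

Assumption 1 cannot simply be dropped. Suppose that the agent leaves its initial state irreversibly, at a time $\tau$ of its choice, and that the objective penalizes the squared deviation of that state's occupancy from $1/2$. With $u=e^{-\tau/T}$, the penalties at rates $1/T$ and $2/T$ sum to $(u-\frac12)^2+(u^2-\frac12)^2$. This is bounded away from zero, although either term alone can be made $O(1/T^2)$.

## A The three objectives

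**Imitation, $f(d)=\|d-\bar d\|_2^2$.** The states are $x_1,y_1,x_2,y_2$. Action *move* swaps the index and keeps the letter. Action *stay* takes $y_j$ to $x_j$, and takes $x_j$ to $x_j$ or $y_j$ with equal probability. The target $\bar d$ puts mass $1/2$ on each $(x_j,\text{stay})$.

Let $d^*(x_j,\text{stay})=1/3$, $d^*(y_j,\text{stay})=1/6$ and $c=2(d^*-\bar d)$. Then $\rho(d)=\|d-d^*\|_2^2$. With $h(x_j)=0$ and $h(y_j)=4/9$, the quantity

$$c(s,a)+\tfrac19+\sum_{s'}P^a(s,s')h(s')-h(s)$$

equals $0$ for *stay* and $1/9$ for *move*. So $c^\top d=(d(\text{move})-1)/9$ on $\mathcal D$. Assumption 2(a) holds, $\mathcal E$ consists of the *stay* pairs, and $d^*$ charges both regions $\{x_j,y_j\}$.

**Adversarial, $f(d)=\max\{-d_1,-d_2\}$.** There are two states, with deterministic actions *stay* and *move*, and $d_j=d(j,\text{stay})$. Put $z=d(\text{move})$ and $d^*_1=d^*_2=1/2$. Let $c$ equal $-1/2$ on *stay* and $-1/4$ on *move*. Then

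$$c^\top(d-d^*)=\frac z4,\qquad\rho(d)=\frac z4+\frac{|d_1-d_2|}2,\qquad\|d-d^*\|_1=z+\max\{z,|d_1-d_2|\}.$$

Assumption 2(b) holds with $\alpha=1/16$, and each state is a region charged by $d^*$.

**Entropy, $f(d)=d^\top\log d$.** By Assumption 1, $\mathcal D$ contains a point of full support. Since $u\log u$ has slope $-\infty$ at zero, the minimizer $d^*$ also has full support. There is thus one mode. With $c=\nabla f(d^*)$, we have $\rho(d)=\mathrm{KL}(d\|d^*)$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give Assumption 2(a).

## B Supplementary materials for Secs. 3 and 4

We write $\hat x(z)=\int_0^\infty x(t)e^{-zt}dt$. For functions, $\|\cdot\|_1$ is the norm of $L^1[0,\infty)$. We use two standard facts.

- **Rolle's theorem.** For real $u$, applying $u+\frac d{dt}$ to a smooth real function lowers its number of distinct zeros in an interval by at most one.
- **Schwarz's lemma.** Let $g$ be analytic with $|g|\le A$ on $\operatorname{Re}z>\theta$, and let it vanish on a finite multiset $Z$ in $(\theta,\infty)$. Then $|g(z)|\le A\prod_{\mu\in Z}|z-\mu|/|z+\mu-2\theta|$ on that half-plane.

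### B.1 From GUMDPs to schedules

Apply strict complementarity (Goldman and Tucker, 1956) to the linear program $\min_{\mathcal D}c^\top d$. It gives $h:\mathcal S\to\mathbb R$ such that

$$r(s,a)=c(s,a)-c^\top d^*+\sum_{s'}P^a(s,s')h(s')-h(s)$$

is zero on $\mathcal E$ and positive elsewhere. (Cheung (2019) uses the dual program in a similar way.) Summation by parts gives $|\sum_t\gamma^t(h(s_{t+1})-h(s_t))|\le2\|h\|_\infty$. Hence, uniformly over all policies,

$$\mathbb E[c^\top(\mathbf d_\lambda-d^*)]=\mathbb E[r^\top\mathbf d_\lambda]+O(\lambda),\tag{3}$$

$$F_\lambda(\pi)=f(d^*)+\mathbb E[r^\top\mathbf d_\lambda]+\mathbb E[\rho(\mathbf d_\lambda)]+O(\lambda).\tag{4}$$

For a schedule $\sigma$, let $x_j(t)=\mathbf 1(\sigma(t)=j)-w_j$. Let $N_\lambda=\sum_\tau e^{-\lambda\tau}$, where $\tau$ ranges over the switching times.

**Lemma 1.** *Under $\pi_\sigma$,*

$$\mathbf d_\lambda-d^*=\sum_j\lambda\hat x_j(\lambda)\,d^j+\boldsymbol\xi+O(\lambda+\lambda N_\lambda),$$

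*where $\mathbb E[\boldsymbol\xi]=0$ and $\mathbb E\|\boldsymbol\xi\|_1^2\le C\lambda$. Under Assumption 2(b), $\boldsymbol\xi=0$.*

*Proof.* The chain of $\pi^j$ has one recurrent class, with occupancy $d^j$. So its Poisson equation has a vector-valued solution $u_j$:

$$\mathbb E_{\pi^j}[\mathbf 1_{s,a}+u_j(s')\mid s]=u_j(s)+d^j.$$

It follows that

$$\xi_t=\mathbf 1_{s_t,a_t}-d^{\sigma(t)}+u_{\sigma(t)}(s_{t+1})-u_{\sigma(t)}(s_t)$$

is a bounded martingale difference sequence, which vanishes in case (b). Thus $\boldsymbol\xi=(1-\gamma)\sum_t\gamma^t\xi_t$ has the stated properties.

In this sum, replacing $u_{\sigma(t)}(s_{t+1})$ by $u_{\sigma(t+1)}(s_{t+1})$ costs $O(\lambda N_\lambda)$. The $u$-terms then total $O(\lambda)$ by summation by parts. Finally,

$$(1-\gamma)\sum_t\gamma^td^{\sigma(t)}=\lambda\int_0^\infty e^{-\lambda t}d^{\sigma(\lfloor t\rfloor)}dt.$$

Removing the floor affects only unit intervals that contain a switch, so it also costs $O(\lambda N_\lambda)$. ∎

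**Lemma 2.** *For every schedule $\sigma$ and every $\pi\in\Pi_{\rm NM}$,*

$$\mathrm{OptGap}_\lambda(\pi_\sigma)\le C\big(\lambda+\lambda N_\lambda+\max_j|\lambda\hat x_j(\lambda)|\big),\tag{5}$$

$$\mathbb E_\pi[r^\top\mathbf d_\lambda]+\alpha\,\mathbb E_\pi\|\mathbf d_\lambda-d^*\|_1^2\le\mathrm{OptGap}_\lambda(\pi)+C\lambda.\tag{6}$$

*Proof.* Let $\eta$ be the bracket in (5). Since $r^\top d^j=0$ for all $j$, Lemma 1 gives $\mathbb E[r^\top\mathbf d_\lambda]\le C\eta$ under $\pi_\sigma$. It also gives $\mathbb E[\rho(\mathbf d_\lambda)]\le C\min\{1,\lambda+\eta^2\}\le C\eta$ in case (a), and $\rho(\mathbf d_\lambda)\le C\eta$ in case (b). So $F_\lambda(\pi_\sigma)\le f(d^*)+C\eta$. By (4), every policy has $F_\lambda\ge f(d^*)-C\lambda$, which proves (5).

Now take the schedule that visits each mode once, and leaves mode $j$ when $e^{-\lambda t}=1-w_1-\dots-w_j$. It has $\hat x_j(\lambda)=0$ and $N_\lambda\le m$. Hence $\inf F_\lambda\le f(d^*)+C\lambda$, and (4) gives (6). ∎

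### B.2 Proof of Proposition 1

Appendix A proves part 1 and the claim about entropy. For part 2, let $G$ be the region that contains all modes. Choose the policies $\pi^j$ to use only pairs of $\mathcal E$ on $G$ and to agree outside $G$. Under any schedule, the agent reaches $G$ in bounded expected time, and afterwards $r(s_t,a_t)=0$. So $\mathbb E[r^\top\mathbf d_\lambda]\le C\lambda$.

Use consecutive rounds of lengths $1,2,3,\dots$, each divided among the modes in proportions $w_j$. The number of switches up to time $t$ and $|\int_0^tx_j|$ are both $O(1+\sqrt t)$. Integrating by parts, $\lambda N_\lambda$ and $|\lambda\hat x_j(\lambda)|$ are $O(\sqrt\lambda)$. Lemma 1 gives $\mathbb E[\rho(\mathbf d_\lambda)]\le C\lambda$. By (4), the gap is $O(\lambda)$ at every rate. ∎

### B.3 An inequality for exponential sums

The next argument is standard in the theory of Müntz polynomials, as is the contour integral in B.5 (Newman, 1976; Borwein and Erdélyi, 1995).

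**Lemma 3.** *For $p\in W_Z$, the function $\hat p(z)\prod_{\mu\in Z}(z+\mu)$ is a polynomial, and for all $z\in\mathbb C$,*

$$\Big|\hat p(z)\prod_{\mu\in Z}(z+\mu)\Big|\le\|p\|_1\prod_{\mu\in Z}(|z|+\mu).$$

*In particular, if $Z$ is a set and $p=\sum_\mu p_\mu e^{-\mu t}$, then $|p_\mu|\le2\mu\|p\|_1/\beta_Z(\mu)$.*

*Proof.* The transform $\hat p$ is rational and vanishes at infinity. Its poles are among the points $-\mu$, with orders at most the multiplicities. For $\operatorname{Re}z\ge0$, we have $|\hat p(z)|\le\|p\|_1$.

The function $\hat p(z)\prod_\mu\frac{z+\mu}{z-\mu}$ is analytic on $\operatorname{Re}z\le0$, vanishes at infinity, and is bounded by $\|p\|_1$ on the imaginary axis. By the maximum principle, this bound holds on the left half-plane. The two bounds give the inequality. For the last claim, set $z=-\mu$. ∎

### B.4 Proof of Proposition 2

**Lemma 4** (A local rule of signs). *Let $0<v\le1$ and $K\ge1$. Let $x:[0,\infty)\to\mathbb R$ be measurable, with $v\le|x|\le2$. Suppose that $x(t)\prod_{i=1}^k(t_i-t)$ does not change sign on $[0,T]$, for some $t_1,\dots,t_k\in[0,T]$ with $k\le K$. If $\hat x$ vanishes on a finite set $Z\subset[1/T,1]$, then*

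$$\mathrm{size}(Z)\le7y,\qquad\text{where } y=\big(6+2\log(8/v)\big)K.$$

*Proof.* Rescale time so that $T=1$. Each $\mu\in Z$ is replaced by $\mu T\ge1$. Put $q(t)=\prod_i(t_i-t)$ and

$$Y(z)=\int_0^\infty x(t)q(t)e^{-zt}dt=\prod_{i=1}^k\Big(t_i+\frac d{dz}\Big)\hat x(z).$$

*Large zeros.* The mean of $\log|t-t_i|$ over $[0,\frac12]$ is at least $\log\frac1{4e}>-3$. By Jensen's inequality, $\int_0^{1/2}|q|\ge\frac12e^{-3K}$. Let $z\ge y$ be real. Since $xq$ has one sign on $[0,1]$,

$$\Big|\int_0^1xq\,e^{-zt}dt\Big|\ge\frac v2e^{-z/2-3K}.$$

For $t\ge1$, we have $|q(t)|\le t^k\le e^{k(t-1)}$. So the integral over $[1,\infty)$ has modulus at most $2e^{-z}$. By the choice of $y$, this is at most half of the previous bound. Therefore

$$|Y(z)|\ge\frac v4e^{-z/2-3K}\qquad\text{for all } z\ge y.\tag{7}$$

By Rolle's theorem, $\hat x$ has at most $k$ zeros in $[y,\infty)$.

*Small zeros.* Let $\Sigma$ be the sum of the points of $Z$ below $y$. For such a point $\mu$, and for $|z-y|=y/2$,

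$$1-\frac{|z-\mu|^2}{|z+\mu-1|^2}=\frac{(2\operatorname{Re}z-1)(2\mu-1)}{|z+\mu-1|^2}\ge\frac{y\mu/2}{(5y/2)^2}=\frac{2\mu}{25y}.$$

We have $|\hat x|\le4$ on $\operatorname{Re}z>\frac12$. So Schwarz's lemma gives $|\hat x(z)|\le4e^{-\Sigma/(25y)}$ on that circle. For $l\le k$ we have $l!(2/y)^l\le1$, so Cauchy's estimates give the same bound for $|\hat x^{(l)}(y)|$. Since $\prod_i(1+t_i)\le2^K$,

$$|Y(y)|\le2^K\cdot4e^{-\Sigma/(25y)}.$$

Comparing with (7) yields

$$\frac{\Sigma}{25y}\le \frac y2+4K+\log\frac{16}v\le\frac{3y}2.$$

Thus $\Sigma\le38y^2$, and $\sum_{\mu\in Z}\min\{1,\mu/(7y)\}\le k+38y/7\le7y$. ∎

*Proof of Proposition 2.* Since $\mathcal M_f$ is split, some region $G$ has $w=d^*(G\times\mathcal A)\in(0,1)$. Let $v=\frac12\min\{w,1-w\}$, and define the random function

$$x(t)=\mathbf 1(s_{\lfloor t\rfloor}\in G)-w.$$

It satisfies $2v\le|x|\le1$.

Let $k$ be the number of its sign changes in $[0,T]$. Almost surely, each exit from $G$ uses a pair outside $\mathcal E$. Hence

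$$k\le1+2\,\#\{t\le T:(s_t,a_t)\notin\mathcal E\}.$$

At rate $1/T$, each timestep $t\le T$ has weight at least $1/(2eT)$. As $r$ is positive outside $\mathcal E$, (6) gives

$$\mathbb E[k]\le1+CT\,\mathbb E[r^\top\mathbf d_{1/T}]\le C_1K$$

for a constant $C_1\ge1$.

Next, $\mu\hat x(\mu)=(\mathbf d_\mu-d^*)(G\times\mathcal A)$. By (6) and the Cauchy–Schwarz inequality, the variable $S=\sum_{\mu\in Z}|\mu\hat x(\mu)|/\beta_Z(\mu)$ satisfies $\mathbb E[S]\le Cc_0$. Choose $c_0$ so that this is at most $v/6$. By Markov's inequality, some trajectory has both $k\le3C_1K$ and $S\le v/2$. Fix that trajectory.

By Lemma 3, every $p\in W_Z$ satisfies

$$\Big|\int_0^\infty xp\Big|=\Big|\sum_\mu p_\mu\hat x(\mu)\Big|\le2S\|p\|_1\le v\|p\|_1.$$

By the Hahn–Banach theorem, there is a measurable $u$ with $|u|\le v$ and $\int up=\int xp$ for all $p\in W_Z$. The function $x-u$ has the same sign as $x$ and satisfies $v\le|x-u|\le2$. Its transform vanishes on $Z$. Lemma 4, with $3C_1K$ in place of $K$, completes the proof. ∎

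### B.5 Proof of Proposition 3

In Steps 1 and 2, we rescale time so that $T=1$. Then $\sum_{\mu\in Z}\min\{1,\mu/K\}\le K$ and $\|\varphi\|_1\le1/K$.

*Step 1: exact balance on $Z$.* The integrand of (2) is at least $w_{\min}|q_j-q_l|$ for all $j,l$. It is unchanged when a common function is added to all $p_j$. After fixing $p_1=0$, the function $\Psi$ is therefore continuous and coercive, so a minimizer exists. Since $\Psi(0)\le m/K$, the minimizer satisfies

$$\|p_j-p_l\|_1\le A/K,\qquad\text{where } A=2m/w_{\min}.\tag{8}$$

As $\varphi\notin W_Z$, each difference $q_j-q_l$ with $j\ne l$ is a nonzero entire function. Ties are therefore isolated, and we resolve them by right-continuity.

By dominated convergence, the derivative of $\Psi$ in $p_j$ along $p\in W_Z$ is $\int x_jp$. This derivative is zero at the minimizer. Hence each $\hat x_j$ vanishes on $Z$, with multiplicities.

*Step 2: few early switches.* Let $Q(z)=\prod_{\mu\in Z,\,\mu>K}(1+z/\mu)$, which has degree at most $K$. Write $\partial=d/dt$.

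For $p\in W_Z$, the value $p(t)$ is the sum of the residues of $\hat p(z)e^{zt}$. The factor $Q$ cancels all poles outside $|z|\le K$. So, for complex $t$,

$$Q(\partial)p(t)=\frac1{2\pi\mathrm i}\oint_{|z|=2K}Q(z)\hat p(z)e^{zt}dz.$$

On this circle, Lemma 3 gives

$$|Q(z)\hat p(z)|\le\|p\|_1\prod_{\mu>K}\frac{2K+\mu}{\mu}\prod_{\mu\le K}\frac{2K+\mu}{2K-\mu}\le\|p\|_1\prod_{\mu\in Z}e^{2\min\{1,\mu/K\}}\le e^{2K}\|p\|_1.$$

Together with (8), this yields

$$|Q(\partial)(p_j-p_l)(t)|\le2Ae^{2K(1+|t|)}.\tag{9}$$

Put $\zeta=K(-1+\mathrm iM)$, with $M\ge1$. Then

$$Q(\partial)\varphi(t)=\tfrac12\big(Q(\zeta)e^{\zeta t}+Q(\bar\zeta)e^{\bar\zeta t}\big).$$

For $\mu>K$, we have $1/e\le|\operatorname{Im}\zeta|/|\zeta|\le|1+\zeta/\mu|\le M+2$. Hence $e^{-K}\le|Q(\zeta)|\le(M+2)^K$.

Fix $j\neq l$, and consider the entire function $g=Q(\partial)(q_j-q_l)$. By (9),

$$|g(-\mathrm i)|\ge e^{-K}\sinh(MK)-2Ae^{4K}.$$

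Choose $M$, depending only on $A$, so that this is at least $1$ for all $K\ge1$. The same estimates give $|g(t)|\le e^{CK(1+|t|)}$ on $\mathbb C$.

For $t\ge0$, apply Jensen's formula on the disc of centre $-\mathrm i$ and radius $e(1+t)$. It shows that $g$ has at most $CK(1+t)$ zeros in $[0,t]$. By Rolle's theorem, $q_j-q_l$ has at most $K$ more. Every switch of $\sigma$ is a zero of one of these differences.

In the original time scale, $\sigma$ thus has at most $CK(1+t/T)$ switches in $[0,t]$. Integrating by parts gives $N_\lambda\le CK$ for all $\lambda\ge1/T$.

*Step 3: approximate balance elsewhere.* We always have $|\lambda\hat x_j(\lambda)|\le1$, which suffices if $Z$ is empty. Otherwise, let $n=|Z|$ and $\theta=\lambda/(2n+2)$. On $\operatorname{Re}z>\theta$ we have $|\hat x_j|\le1/\theta$, so Schwarz's lemma gives

$$|\hat x_j(\lambda)|\le\frac1\theta\prod_{\mu\in Z,\,\mu>\theta}\frac{|\lambda-\mu|}{\lambda+\mu-2\theta}.$$

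Each factor is at most $(1+1/n)b(\lambda,\mu)$. Each omitted point $\mu\le\theta$ satisfies $(1+1/n)b(\lambda,\mu)\ge1$. Therefore

$$|\lambda\hat x_j(\lambda)|\le2e(n+1)B_Z(\lambda).$$

The proposition now follows from (5). ∎

### B.6 Proof of Theorem 1

For $u>0$ and $\varepsilon\in(0,1]$, define the grid $Z(u,\varepsilon,n)=\{u(1+\varepsilon l/n):0\le l<n\}$. Its $l$-th point $\mu$ satisfies

$$\beta_{Z(u,\varepsilon,n)}(\mu)\ge l!\,(n-1-l)!\Big(\frac{\varepsilon}{4n}\Big)^{n-1}\ge\frac{(n-1)!}{n^{n-1}}\Big(\frac\varepsilon8\Big)^{n-1}\ge\Big(\frac\varepsilon{22}\Big)^{n-1},\tag{10}$$

where the last step uses $n!/n^n\ge e^{-(n-1)}$.

For part 1, take $Z=Z(1/T,\varepsilon,n)$ with $n=\lfloor C_0^2K^2\rfloor+1$. By (1), $\mathrm{size}(Z)>C_0K$. So the sum in Proposition 2 exceeds $c_0$, and some $\mu\in Z$ has

$$\mathrm{OptGap}_\mu(\pi)+\frac2T\ge\Big(\frac{c_0}{n}\Big)^2\Big(\frac\varepsilon{22}\Big)^{2(n-1)}\ge\Big(\frac\varepsilon2\Big)^{CK^2}.$$

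For part 2, let $Z$ consist of $n=2\lceil K^2\rceil$ copies of $1/T$. Then $\mathrm{size}(Z)=\sqrt n\le2K$ and $B_Z(1/T)=0$. On $\Lambda$,

$$(n+1)B_Z\le(n+1)(\varepsilon/2)^n\le C(\varepsilon/2)^{K^2}.$$

Proposition 3 gives both claims. ∎

### B.7 Proof of Theorem 2

We prove three inequalities, which form a cycle.

*The price is at most $C$ times the size of any cover.* Let $Z$ cover $\Lambda$, and let $K=\mathrm{size}(Z)$. Apply Proposition 3 to $Z\uplus Z$. By (1), this multiset has size at most $2K$ and at most $2K^2$ elements. So at each $\lambda\in\Lambda$, the gap is at most

$$C\big(K\lambda+\min\{1,3K^2\lambda^2\}\big)\le CK\lambda.$$

*The size of any separated $Z\subseteq\Lambda$ is at most $C$ times the price.* Suppose that $\mathrm{OptGap}_\lambda(\pi)\le K\lambda$ on $\Lambda$, with $K\ge1$. Let $n_l$ be the number of points of $Z$ in $(2^{-l-1},2^{-l}]$. Any two of these points have $b\le1/3$. Separation gives $3^{-(n_l-1)}\ge2^{-(l+1)/4}$, so $n_l\le l+2$.

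Let $Z'=Z\cap(0,2^{-l_0}]$. Since $\beta_{Z'}\ge\beta_Z$ on $Z'$,

$$\sum_{\mu\in Z'}\frac{\sqrt{\mathrm{OptGap}_\mu(\pi)+\mu}}{\beta_{Z'}(\mu)}\le\sqrt{2K}\sum_{l\ge l_0}(l+2)2^{-l/4}.$$

This is at most $c_0$ for some $l_0=O(\log 2K)$. As $1/T\in\Lambda$, Proposition 2 gives $\mathrm{size}(Z')\le C_0K$. There are $O(\log^2 2K)=O(K)$ remaining points. By (1), $\mathrm{size}(Z)\le CK$.

*Some cover has at most four times the size of some separated subset of $\Lambda$.* We use a variant of weighted Fekete points (Saff and Totik, 1997). Maximize

$$\prod_{i<j}b(\mu_i,\mu_j)\prod_i\mu_i^{-1/4}$$

over $n\ge0$ and $\mu_1,\dots,\mu_n\in\Lambda$. The value is $1$ for $n=0$. In general, it is at most $\big(\frac{T-1}{T+1}\big)^{n(n-1)/2}T^{n/4}$, which tends to zero with $n$. By compactness, a maximizer $Z$ exists, and its points are distinct.

Removing a point cannot increase the value, so $Z$ is separated. Adding a point $\lambda\in\Lambda$ cannot increase it either, so $B_Z(\lambda)\le\lambda^{1/4}$. Four copies of $Z$ therefore cover $\Lambda$, with size at most $4\,\mathrm{size}(Z)$. ∎

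## C Supplementary materials for Sec. 5

We prove Corollary 1 by giving a cover and a separated set for each row. Write $\ell=\log T$. For bounded $T$, all entries and all prices are $\Theta(1)$, so we may assume that $T$ is large.

**Narrow intervals.** Taking $\lceil\ell/\log(2/\varepsilon)\rceil$ copies of $1/T$ gives a cover, whose size is the square root of that number. By (10), the grid $Z(1/T,\varepsilon,n)$ is separated for

$$n=1+\Big\lfloor\frac{\log(T/2)}{4\log(22/\varepsilon)}\Big\rfloor.$$

Its size is at least $\sqrt n$, which matches the cover up to a constant.

**Wide intervals.** Suppose that a multiset has $n$ points in $[2^l/T,2^{l+1}/T)$ for every $l\ge0$, or for every even $l\geq0$, up to $2^l\asymp R$. Summing the geometric series gives

$$\sum_\mu\min\{1,\mu T/K\}\asymp\begin{cases}nR/K&\text{if } K\ge R,\\ n\log(2R/K)&\text{if }1\le K\le R.\end{cases}$$

Equating this with $K$, we obtain

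$$\mathrm{size}\asymp\sqrt{nR}\ \text{ if } R\le n,\qquad\mathrm{size}\asymp n\log(2R/n)\ \text{ if } R\ge n.\tag{11}$$

For the cover, take $\lceil\ell\rceil$ copies of each $2^l/T$ with $1\le2^l\le R$. Every $\lambda\in\Lambda$ is within a factor of two of one such point, so $B_Z(\lambda)\le3^{-\ell}\le\lambda$.

For the separated set, let $R'=\min\{R,\sqrt T\}$. Let $Z$ be the union of the grids $Z(4^l/T,1,n)$ over all $l\ge0$ with $2\cdot4^l\le R'$. Points in grids whose indices differ by $i\geq1$ have ratio at least $4^i/2$. With (10), this gives

$$\beta_Z(\mu)\ge(\vartheta/22)^n,\qquad\text{where }\vartheta=\prod_{i\ge1}\Big(\frac{4^i-2}{4^i+2}\Big)^2>0.$$

Take $n=\lfloor\ell/(8\log(22/\vartheta))\rfloor$. Since $\mu\le T^{-1/2}$, we get $\beta_Z(\mu)\ge T^{-1/8}\ge\mu^{1/4}$.

Both constructions have $n\asymp\ell$, and replacing $R$ by $R'$ changes (11) by at most a constant factor. This proves the second and third rows.

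**Finite sets.** A finite set covers itself. The set in the fourth row is $Z(1/T,1,k)$. It is separated by (10), and its size lies between $\sqrt k$ and $\sqrt{2k}$. The set in the fifth row has $\beta_Z\ge\vartheta\ge T^{-1/8}$, so it is separated. By (11) with $n=1$, its size is of order $k$. ∎
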